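# On Identifiability of Label Noise from a Single Noisy Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting for label noise requires the transition matrix from clean to noisy labels, and noisy data alone do not in general determine it. Existing guarantees use anchor points, widely scattered class posteriors, repeated labels, or given features with special structure. We show that the finite width of a softmax classifier can replace these assumptions. Let the clean posterior and the noise depend on the input through $D$ unknown features, computed by an arbitrary function. For generic weights, one noisy label with at least $D+2$ possible values identifies both the transition matrix and the clean posterior, even if the features fill only a tiny ball. With $D+1$ values this fails. The result covers class-conditional noise, softmax noise layers, and generic nonparametric instance-dependent noise. It also allows arbitrarily more clean classes than observed labels. The main tool is Ax's theorem on algebraic relations among exponentials.

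## 1 Introduction

A standard way to learn from corrupted labels is to write the noisy posterior as $q(x)=T(x)p(x)$, where $p$ is the clean posterior and $T$ is a transition matrix (Patrini et al., 2017). The data reveal only $q$. When is this factorization unique?

For constant $T$, the usual answer assumes *anchor points*, which are inputs whose clean class is certain (Liu and Tao, 2016). Xia et al. (2019) asked whether these are indispensable. Li et al. (2021) relaxed them to *sufficient scatter*, which still requires the clean posteriors to reach the boundary of the simplex. For instance-dependent noise, Liu et al. (2023) showed that an unrestricted instance needs three independent noisy labels. Their single-label results need extra structure that acts as further observations.

This leaves open a basic case: one label per example, unknown features, and no confidently classified inputs. We settle it for generic softmax classifiers, with an exact threshold.

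- Section 2 defines three noise families, each with an unrestricted feature extractor.
- Section 3 proves that $D+2$ label values are necessary and sufficient for identifiability without assumptions on where the features lie.
- Section 4 applies the result to loss correction, coarse labels and instance-dependent noise.
- Section 5 gives a version for finitely many inputs, a stability bound, and a spectral recovery procedure.

## 2 Model Family

### 2.1 Data Model

An example consists of three random variables:

- an input $x$;
- an unobserved clean class $Y\in\{1,\dots,K\}$;
- an observed label $\tilde Y\in\{1,\dots,L\}$, where $2\le L\le K$.

Write $p(x)_k=\Pr(Y=k\mid x)$ and $T(x)_{yk}=\Pr(\tilde Y=y\mid Y=k,x)$. The law of $(x,\tilde Y)$ determines $q(x)=T(x)p(x)$. Stochastic matrices have columns summing to one, and $T_k$ denotes the $k$-th column of $T$.

### 2.2 Canonical Noisy Form

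Let $\sigma$ be the softmax. A *model* consists of a feature map and a head. The feature map is any measurable function
$$s(x)=(z(x),\eta(x))\in\mathbb R^M\times\mathbb R^r,\qquad M\ge1,\quad D=M+r.$$
The head $\theta$ specifies
$$p_\theta(s)=\sigma(Wz+b),\qquad Q_\theta(s)=T_\theta(s)\,p_\theta(s),$$
with $W\in\mathbb R^{K\times M}$. Evaluating at $s(x)$ gives $p(x)$, $T(x)$ and $q(x)$. We consider three families.

- **(C) Class-conditional noise.** Here $r=0$ and $T$ is any constant stochastic matrix.
- **(S) Softmax noise layer.** Here $r=0$ and $T_k(z)=\sigma(U_kz+c_k)$.
- **(N) Nonparametric noise.** Here $r\ge1$ and $T(\eta)$ is any $C^\infty$ map into the stochastic matrices.

Put $L_\theta=\operatorname{rank}T$ in (C), and $L_\theta=L$ in (S) and (N).

## 3 Model Identifiability

### 3.1 Identifiability up to Class Names

Renaming the clean classes leaves $q$ unchanged. We ask that this be the only ambiguity.

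**Definition 1.** A model is *identifiable* if the following holds. For every competing model in the same family, with the same $K,L,M,r$ and with $q'=q$ almost surely, there is a permutation matrix $\Pi$ such that
$$p'(x)=\Pi p(x),\qquad T'(x)=T(x)\Pi^\top\qquad\text{almost surely.}$$

Only the true head will be assumed generic.

**Definition 2.** A head is *regular* if the entries of $W$ are algebraically independent over $\mathbb Q$, and in addition:

- In (S), the entries of $W,U_1,\dots,U_K$ are jointly algebraically independent.
- In (N), $T_k(\eta)=\sigma(\Lambda_k(\eta)+a_k(\eta))$, where the $\Lambda_k$ are arbitrary smooth maps and the $a_k$ are polynomial maps of degree at most $d=K(L+1)$. The coefficient vector $a$ must avoid a Lebesgue null set that depends on $(W,b,\Lambda)$, specified in Lemmas 1 and 3.

Almost all weights are algebraically independent. Biases are unrestricted, and so is $T$ in (C).

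### 3.2 Identifiability Analysis

A model satisfies the *density condition* if $s(x)$ has a density on $\mathbb R^D$. The support may be arbitrarily small.

**Theorem 1.** *Let $\theta$ be a regular head in (C), (S) or (N).*

*(a) If $L_\theta\ge D+2$, every model with head $\theta$ that satisfies the density condition is identifiable.*

*(b) If $L_\theta\le D+1$, almost every point of $\mathbb R^D$ is the centre of a ball such that no model with head $\theta$ and features in that ball is identifiable.*

We prove (a) for (C) and (S) here. Appendix B treats (N), and Appendix C proves (b). Section 6 discusses earlier results and the origins of the techniques.

Part (a) is immediate from the following pointwise statement.

**Proposition 1.** *Let $\theta$ be regular with $L_\theta\ge D+2$, and let $\theta'$ be any head in its family. There is a permutation matrix $\Pi$ such that, for almost every $s$ and every $s'$ with $Q_{\theta'}(s')=Q_\theta(s)$,*
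$$p_{\theta'}(s')=\Pi p_\theta(s),\qquad T_{\theta'}(s')=T_\theta(s)\Pi^\top.\tag{1}$$

Two lemmas, proved in Appendix A, reduce this to a local question.

**Lemma 1.** *For regular $\theta$, the Jacobian $dQ_\theta$ has rank $\min(D,L_\theta-1)$ almost everywhere. In (N), also $\operatorname{rank}T(\eta)=L$ almost everywhere.*

**Lemma 2.** *Let $Q,Q':\mathbb R^D\to\mathbb R^L$ be smooth, with $Q$ an immersion almost everywhere. For almost every $s$ and every $s'$ with $Q'(s')=Q(s)$, there is a local diffeomorphism $\varphi$ with $\varphi(s')=s$ such that the set $G=\{Q'=Q\circ\varphi\}$ has Lebesgue density one at $s'$. If $Q$ and $Q'$ are analytic, then so is $\varphi$, and $Q'=Q\circ\varphi$ near $s'$.*

In (C) and (S) the heads are analytic. Proposition 1 therefore follows from the next result, applied with $\psi=\varphi^{-1}$.

**Proposition 2.** *Let $\theta$ be regular in (C) or (S), with $L_\theta\ge M+2$. Let $\theta'$ be any head in the same family. Suppose $Q_\theta=Q_{\theta'}\circ\psi$ on a ball, where $\psi$ is analytic. Then (1) holds on that ball with $s'=\psi(s)$. Moreover, $\Pi$ is the unique permutation matrix satisfying*
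$$\Pi\operatorname{col}[\mathbf 1,W]=\operatorname{col}[\mathbf 1,W'].\tag{2}$$

The proof uses the following result. Transcendence degrees are over $\mathbb C$.

**Ax's theorem** (Ax, 1971, Theorem 3). *Let $y_1,\dots,y_k$ be analytic functions on a ball that are $\mathbb Q$-linearly independent modulo constants. Then*
$$\operatorname{trdeg}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ \ge\ k+\text{the generic rank of the Jacobian of }y.$$

We also use an elementary fact. If the rows of $V$ are $\mathbb Q$-linearly independent, then the entries of $\exp(Vz+\beta)$ are algebraically independent functions on any ball. This holds because distinct monomials in them are exponentials with distinct frequencies.

**Proof of Proposition 2.**

*Step 1: write the head in terms of odds.* Call each softmax vector in the head a *block*. Block $0$ is $p$. In (S), blocks $1,\dots,K$ are the columns of $T$. Every block has at least three entries, since $K\ge L\ge M+2$.

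In each block, take the log-odds of the other entries against the last one. List all of them as $\ell=Vz+\beta\in\mathbb R^n$, and put $g=e^\ell$. The entries of $V$ are algebraically independent, and $n>M$. Hence $V$ has rank $M$, and the $g_i$ may be treated as indeterminates.

Let $o_\alpha$ list the $g_i$ of block $\alpha$, followed by $1$. That block equals $o_\alpha/Z_\alpha$, where $Z_\alpha=\mathbf 1^\top o_\alpha$. The $Z_\alpha$ are distinct primes of $\mathbb C[g]$. With $Z=\prod_\alpha Z_\alpha$, we have
$$Q_\theta=\Phi(g)=N(g)/Z(g),\qquad \mathbf 1^\top N=Z,$$
where
$$N=To_0\ \text{ in (C)},\qquad N=\sum_{k=1}^K(o_0)_k\,o_k\prod_{\alpha\ne0,k}Z_\alpha\ \text{ in (S)}.$$
Define $\ell',g',N',Z'_\alpha,Z'$ in the same way for $\theta'$. We regard them as functions of $z$ through $\psi$.

The entries of $N$ have no common prime factor. Indeed, such a factor would divide $Z$, so it would be some $Z_\alpha$.

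- In (S), reducing $N$ modulo $Z_k$ with $k\ge1$ leaves only the $k$-th summand, which is nonzero.
- In both families, $N$ is affine in the variables of block $0$. If $Z_0$ divided $N$, then $\Phi$ would not depend on those variables. This is false in (S), and it is false in (C) because $\operatorname{rank}T\ge2$.

*Step 2: a rank inequality.* For $v\in\mathbb C^n$, let $\partial_v=\sum_iv_ig_i\,\partial/\partial g_i$. For a subspace $H\subseteq\mathbb C^n$, let $\rho(H)$ be the rank over $\mathbb C(g)$ of $\{\partial_v\Phi:v\in H\}$.

The image of the positive orthant under $\Phi$ has dimension $L_\theta-1$. Hence $\rho(\mathbb C^n)\ge M+1$, and $\rho(H)\ge M+1-\operatorname{codim}H$.

Suppose $\partial_v\Phi=0$. Then $Z\,\partial_vN=(\partial_vZ)N$, so $Z$ divides $\partial_vZ$ by Step 1. Each $Z_\alpha$ therefore divides $\partial_vZ_\alpha$. The latter is linear with no constant term, so it vanishes. Thus $v=0$.

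Together these facts show that every nonzero $H$ of codimension $j$ satisfies
$$\rho(H)\ge(M-j)_++1.\tag{3}$$

*Step 3: the two sets of log-odds span the same rational space.* Let $E$ and $E'$ be the $\mathbb Q$-spans of the $\ell_i$ and the $\ell'_i$, modulo constants. Then $\dim E=n$ and $n':=\dim E'\le n$. Put $j=\dim(E\cap E')$, and suppose $j<n$.

Choose an integer $j\times n$ matrix $A$ such that the entries of $A\ell$ form a basis of $E\cap E'$. Set
$$H=\ker A,\qquad \mu=e^{A\ell},\qquad F'=\mathbb C(\psi,g'),\qquad F=F'(z,g).$$
Extend $\ell_1,\dots,\ell_n$ to a basis of $E+E'$ using some of the $\ell'_i$. Ax's theorem gives
$$\operatorname{trdeg}F\ge(n+n'-j)+M.\tag{4}$$

We now bound the same quantity from above.

- The map $\psi$ has $M$ entries, and each $g'_i$ is algebraic over the exponentials of a basis of $E'$. So $\operatorname{trdeg}F'\le M+n'$.
- The entries of $AVz$ lie in $F'$, because $\ell'$ is affine in $\psi$. By algebraic independence, $AV$ has rank $\min(j,M)$. So adjoining $z$ adds at most $(M-j)_+$.
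- The entries of $\Phi(g)=N'/Z'$ lie in $F'$, and those of $\mu$ are algebraic over $F'$. The Jacobian of $(\log\mu,\Phi)$ with respect to $\log g$ has rank $j+\rho(H)$. By the Jacobian criterion, this equals $\operatorname{trdeg}\mathbb C(\mu,\Phi)$. So adjoining $g$ adds at most $n-j-\rho(H)$.

Adding these bounds and using (3) gives $\operatorname{trdeg}F\le n+n'-j+M-1$. This contradicts (4). Hence $j=n$ and $E=E'$.

*Step 4: match the normalizers.* We now have $\ell=B\ell'+\text{const}$ with $B\in GL_n(\mathbb Q)$. Choose a positive integer $\kappa$ such that $\kappa B$ is integral, and put $t=e^{\ell'/\kappa}$. The $t_i$ are algebraically independent. Each $g_i$ is a constant times a Laurent monomial in $t$, and $g'_i=t_i^\kappa$.

The ring $\mathcal R'=\mathbb C[t^{\pm1}]$ is a free module over $\mathcal R=\mathbb C[g^{\pm1}]$. A basis is given by monomials representing the cosets of the row lattice of $\kappa B$.

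Expand the identities $Z'N_y=ZN'_y$ in this basis. For each coordinate $\zeta\in\mathcal R$ of $Z'$, we find that $Z$ divides $\zeta N_y$ for all $y$. The $N_y$ have no common factor, so $Z$ divides $\zeta$. Thus $Z$ divides $Z'$ in $\mathcal R'$.

Each $Z'_\alpha$ has the form $1+\sum_it_i^\kappa$, with at least two variables. It is irreducible by Eisenstein's criterion in one variable, since the remaining terms form a nonconstant squarefree polynomial.

So $Z'$ is a product of one prime per block, and its divisor $Z$ is a product of one nonunit per block. By unique factorization, the $Z_\alpha$ and the $Z'_\alpha$ agree up to order and units.

A unit is a constant times a monomial, and each normalizer is a sum of distinct monomial terms. The terms of matched normalizers therefore correspond, up to one common factor. Dividing each term by its normalizer shows that the primed blocks are, in some order, coordinate permutations of the unprimed blocks.

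*Step 5: match the transition matrices.* In (C) there is one block, so $p'=\Pi p$ and $(T'\Pi-T)p=0$. The entries of $p$ are linearly independent functions. Hence $T'=T\Pi^\top$.

In (S), the equation $\sum_kp'_kT'_k=\sum_kp_kT_k$ is an identity in $g$. It therefore holds as the blocks range independently over their simplices.

On the right, $p$ is the only block that has nonzero mixed second derivatives with more than one other block. On the left, $p'$ is the only such block. Hence $p'=\Pi p$, and $T'$ depends only on the blocks $T_k$. Setting $p$ equal to each vertex of its simplex gives $T'\Pi=T$.

*Step 6: the permutation is unique.* We use the log-odds argument of Roeder et al. (2020). From $p'=\Pi p$ we get
$$W'\psi(z)+b'\equiv\Pi(Wz+b)\pmod{\mathbb R\mathbf 1}.$$
Taking differences in $z$ gives $\Pi\operatorname{col}[\mathbf 1,W]\subseteq\operatorname{col}[\mathbf 1,W']$. Comparing dimensions gives (2).

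If two permutations satisfied (2), some permutation $\Pi_0\ne I$ would preserve $\operatorname{col}[\mathbf 1,W]$. Writing $w$ for the first column of $W$, we would have
$$\operatorname{rank}[\mathbf 1,W,\Pi_0w]\le M+1.$$
By algebraic independence, this would hold for every matrix $W$. But take $w$ to be a standard basis vector moved by $\Pi_0$. Then $\mathbf 1,w,\Pi_0w$ are independent. Since $K\ge M+2$, the other columns can be chosen to give rank $M+2$, a contradiction. ∎

### 3.3 Discussion of the Conditions

**Some genericity is needed.** Take $K=L=3$, $W=(0,1,2)^\top$ and $b=(0,\log2,0)^\top$. The clean class then counts heads in two tosses of a biased coin. Flipping each toss independently gives another binomial law, which a noiseless model fits equally well.

**The width bound is a real assumption.** It neither implies sufficient scatter nor follows from it. Competitors may be narrower than the true model, by padding with zeros, but they may not be wider. By Lemma 1, under Theorem 1(a) the width $D$ is itself observable, as the local dimension of the set of noisy posteriors.

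**Below the threshold, other information is required.** Theorem 1(b) shows that the density condition alone cannot suffice there. Assumptions such as anchor points may still help.

## 4 Varieties of Identifiable Noise Models

**Loss correction.** Suppose $L=K\ge M+2$, and train a width-$M$ classifier jointly with a constant matrix $T'$ by cross-entropy. If the model is well specified, every population minimizer has $q'=q$. Under the conditions of Theorem 1(a), it therefore recovers $T$ and $p$, with no volume penalty. The matrix $T$ may be arbitrarily noisy, and even singular, provided its rank is at least $M+2$.

**Coarse labels.** Let $T$ be the $0/1$ matrix that merges $K$ subclasses into $L$ superclasses. Its rank is $L$. Thus $M+2$ superclasses identify the posterior over any number of subclasses, together with the superclass of each.

**Noise adaptation layers.** Family (S) is the feature-dependent noise layer of Goldberger and Ben-Reuven (2017). Every column of $T(x)$ varies with the same features that determine the class. The threshold remains $M+2$.

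**Noise driven by unknown nuisance factors.** In (N), $\eta(x)$ may describe blur, occlusion or writing style. It is unobserved and may be correlated with $z(x)$. Its effect on the noise has no parametric form. With $1000$ classes and width $768$, the theorem allows $230$ such factors.

## 5 Finite Data and Recovery

Theorem 1 concerns exact equality of distributions. The next three results, proved in Appendix D, move toward estimation.

**Theorem 2 (finitely many inputs).** *Let $\theta$ be regular in (C) or (S), with $L_\theta\ge M+2$. Let $m$ exceed the number $P$ of parameters in a head. For almost every $(z_1,\dots,z_m)$, the following holds. If $Q_{\theta'}(z'_i)=Q_\theta(z_i)$ for all $i$, then a single $\Pi$ satisfies (2), and satisfies (1) at every $i$.*

**Theorem 3 (stability).** *In (C), let $L\ge M+2$. For almost every head, every feature map satisfying the density condition, and every $R$, there is a finite $C$ such that*
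$$\min_\Pi\|T'-T\Pi^\top\|\le C\,\mathbb E\|q'(x)-q(x)\|$$
*for all competing models with $\|W'\|,\|b'\|,\sup_x\|z'(x)\|\le R$.*

Any rate for fitting the noisy posterior within this bounded class thus transfers to $T$. The constant depends on the true model and is not explicit.

**Proposition 3 (spectral recovery).** *In (C), let $\theta$ be regular, with $T$ invertible and $K\ge M+2$. Put*
$$\mathcal T(z)=\operatorname{col}[Q_\theta(z),dQ_\theta(z)].$$
*Draw $K^2$ independent points $z_i$ from a density. Almost surely, the solutions $X\in\mathbb R^{K\times K}$ of the linear conditions $XQ_\theta(z_i)\in\mathcal T(z_i)$ are exactly*
$$T\operatorname{diag}(u)T^{-1},\qquad u\in\operatorname{col}[\mathbf 1,W].$$

A generic solution has distinct eigenvalues. Its eigenvectors, scaled to sum to one, are the columns of $T$. Wherever $z(x)$ has a Jacobian of rank $M$, the space $\mathcal T$ is spanned by $q(x)$ and its input derivatives. The procedure then needs only $q$, and never the features.

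## 6 Related Work

One line of work restricts the support of the clean distribution. It includes irreducibility (Scott et al., 2013), anchor points (Liu and Tao, 2016), and sufficient scatter with volume minimization (Li et al., 2021). Structured models of instance-dependent noise also rely on anchors (Xia et al., 2020; Ren, 2026). Theorem 1 applies even when all clean posteriors lie in a tiny region inside the simplex.

A second line obtains further observations from repeated labels, neighbours that share a class, or conditionally independent features (Zhu et al., 2021; Liu et al., 2023). The three-label lower bound of Liu et al. treats each instance separately. It is consistent with our result, which shares a head across instances.

The closest models are log-linear ones with *known* features (Hausman et al., 1998; Grün and Leisch, 2008; Zhang et al., 2026). There the two competing models use the same feature map. Here each chooses its own, and Step 3 is needed to exclude nonlinear changes of features. For clean labels, Roeder et al. (2020) show that softmax outputs determine unknown features up to a linear map. Step 6 uses their argument once the noise has been removed.

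Several techniques come from other areas. Using Ax's theorem to explain an excess intersection by a rational linear relation goes back at least to Zilber (2002). Step 4 is in the tradition of Ritt's (1927) factorization of exponential sums. Lemma 3 is a Thom transversality argument, with polynomial perturbations as in Hunt et al. (1992). The dimension count in Theorem 2 follows Sontag (2002). Recovering hidden coordinates from infinitesimal symmetries appears in Kayal (2012) and, for toric varieties, in Maraj and Pal (2023) and Kahle and Vill (2024).

## 7 Conclusion

For generic softmax models with $D$ unknown features, one noisy label identifies the noise and the clean posterior, wherever the features lie, exactly when it has at least $D+2$ effective values. Explicit stability constants, efficient estimation of instance-dependent noise, and misspecified models remain open.

## References

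- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.
- J. Goldberger and E. Ben-Reuven. Training deep neural-networks using a noise adaptation layer. *ICLR*, 2017.
- B. Grün and F. Leisch. Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. *Journal of Classification*, 2008.
- J. Hausman, J. Abrevaya and F. Scott-Morton. Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics*, 1998.
- B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 1992.
- T. Kahle and J. Vill. Efficiently deciding if an ideal is toric after a linear coordinate change. Preprint, 2024.
- N. Kayal. Affine projections of polynomials. *STOC*, 2012.
- X. Li, T. Liu, B. Han, G. Niu and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.
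- T. Liu and D. Tao. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2016.
- Y. Liu, H. Cheng and K. Zhang. Identifiability of label noise transition matrix. *ICML*, 2023.
- A. Maraj and A. Pal. Symmetry Lie algebras of varieties with applications to algebraic statistics. Preprint, 2023.
- G. Patrini et al. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017.
- D. Ren. MIND: Decoupling model-induced label noise via latent manifold disentanglement. arXiv:2605.16081, 2026.
- J. F. Ritt. A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Transactions of the AMS*, 1927.
- G. Roeder, L. Metz and D. P. Kingma. On linear identifiability of learned representations. arXiv:2007.00810, 2020.
- C. Scott, G. Blanchard and G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. *COLT*, 2013.
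- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.
- X. Xia et al. Are anchor points really indispensable in label-noise learning? *NeurIPS*, 2019.
- X. Xia et al. Part-dependent label noise: towards instance-dependent label noise. *NeurIPS*, 2020.
- Q. Zhang, Q. Tian and P. Li. Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623, 2026.
- Z. Zhu, Y. Song and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.
- B. Zilber. Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 2002.

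## A Proofs of Lemmas 1 and 2

For a positive probability vector $\tau$, let $J(\tau)=\operatorname{diag}(\tau)-\tau\tau^\top$ be the softmax Jacobian. Its kernel is $\mathbb R\mathbf 1$, and its range is the space of vectors with zero sum.

**Proof of Lemma 1.** The stated rank is clearly an upper bound. We show that it is attained.

*Family (C).* Put $u=e^{Wz+b}$. Then
$$1+\operatorname{rank}dQ_\theta=\operatorname{rank}\big(T\operatorname{diag}(u)[\mathbf 1,W]\big).$$
Let $h=\min(M+1,\operatorname{rank}T)$. Take $h$ independent rows of $T$ and the first $h$ columns of $[\mathbf 1,W]$. By Cauchy–Binet, the resulting minor is
$$\sum_{|I|=h}\det T_I\;\det[\mathbf 1,W]_I\;\prod_{k\in I}u_k.$$
Some $\det T_I$ is nonzero. Every $\det[\mathbf 1,W]_I$ is nonzero, by regularity. The $u_k$ are algebraically independent functions, so the minor is a nonzero analytic function of $z$.

*Family (S).* Each minor of $dQ_\theta$ is a polynomial in $(W,U_1,\dots,U_K)$ with coefficients in $\mathbb Q(g)$, where $g$ lists the odds. If all $U_k$ equal $U$ and all columns of $T$ equal $\tau$, the Jacobian is $J(\tau)U$. This has rank $\min(M,L-1)$ for a suitable $U$.

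Some minor of that size is therefore not identically zero. At algebraically independent weights it remains a nonzero rational function of $g$. It is then a nonzero analytic function of $z$.

*Family (N).* Fix $s$. We have
$$dQ_\theta=[\,TJ(p)W,\ (\partial_1T)p,\ \dots,\ (\partial_rT)p\,],$$
and $J(p)W$ has rank $\min(M,K-1)$. As $a$ varies, $T(\eta)$ ranges over all positive stochastic matrices. Independently, the $\partial_iT(\eta)$ range over all matrices with zero column sums.

Since $K\ge L$, each claimed rank is attained for some $a$. The minors are analytic in $a$, so both ranks are attained for almost every $a$. Fubini's theorem gives the lemma outside a null set of $a$, which Definition 2 excludes. ∎

**Proof of Lemma 2.** Cover the immersive points of $Q$ by countably many open sets $O$, on each of which some $D$ coordinates of $Q$ form a diffeomorphism. Inverting those coordinates gives a smooth map $\lambda$, defined near $Q(O)$, with $\lambda\circ Q=\mathrm{id}$ on $O$.

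Put $\varphi=\lambda\circ Q'$. If $s\in O$ and $Q'(s')=Q(s)$, then $\varphi(s')=s$ and $s'\in G$.

Now discard two sets of values $s$. The critical values of $\varphi$ form a null set, by Sard's theorem. The points of $G$ at which $G$ does not have density one form a null set, and so does their image under $\varphi$. Every remaining $s$ has the stated property.

In the analytic case, $\lambda$ and $\varphi$ are analytic. Then $Q'-Q\circ\varphi$ vanishes on a set of positive measure in a ball around $s'$, and hence on the whole ball. ∎

## B Section 3.2 Continued: Nonparametric Noise

We first show that a competitor cannot change the true nuisance features while holding its own fixed. This reduces (N) to (C).

**Lemma 3.** *Let $L\ge D+2$, and fix $W,b,\Lambda$. For almost every $a$, the following holds. Let $s(t)=(z(t),\eta(t))$ be a smooth curve such that*
$$Q_\theta(s(t))-S\,\sigma(tu+v)=O(t^{d+1})\tag{5}$$
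*for some $u,v\in\mathbb R^K$ and some $L\times K$ matrix $S$ with unit column sums. Then $\dot\eta(0)=0$.*

**Proof.** We may replace the curve by its Taylor polynomial of degree $d$. The tuples $\omega=(s(\cdot),S,u,v)$ with $\dot\eta(0)\ne0$ then form a manifold of dimension
$$D(d+1)+K(L-1)+2K=D(d+1)+d.$$
Let $\Gamma(a,\omega)$ be the degree-$d$ Taylor polynomial of the left side of (5). Its coefficients have zero sum. So $\Gamma$ is a smooth map into a space of dimension
$$(L-1)(d+1)\ge D(d+1)+d+1.$$

We claim that $\partial\Gamma/\partial a$ is onto. Perturbing $a_1$ by a polynomial map $\delta$ changes $Q_\theta(s(t))$, to first order, by
$$p_1(t)\,J(T_1(t))\,\delta(\eta(t)).$$
Some coordinate of $\eta(t)$ has nonzero derivative at $0$. Hence $\delta(\eta(t))$ can have any prescribed Taylor polynomial of degree $d$. Given a zero-sum polynomial $w(t)$, prescribe that of $w(t)/(p_1(t)T_1(t))$, dividing entrywise. Since $J(\tau)(w/\tau)=w$, the resulting change is $w(t)+O(t^{d+1})$. This proves the claim.

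Therefore $\Gamma^{-1}(0)$ is empty, or is a manifold of dimension smaller than that of the space of $a$. Its projection to that space is null. ∎

**Proof of Proposition 1 for (N).** A smooth function that vanishes on a set vanishes to infinite order at each density point of that set. Otherwise its lowest Taylor term would keep it nonzero on a small open cone at that point.

Take $s_0=(z_0,\eta_0)$ outside the null sets of Lemmas 1 and 2. Let $s'_0=(z'_0,\eta'_0)$ satisfy $Q_{\theta'}(s'_0)=Q_\theta(s_0)$. Let $\varphi=(\varphi_z,\varphi_\eta)$ and $G$ be as in Lemma 2.

At any density point $(z',\eta')$ of $G$, the maps $Q_{\theta'}$ and $Q_\theta\circ\varphi$ agree to infinite order. For every $\xi\in\mathbb R^M$, the curve $s(t)=\varphi(z'+t\xi,\eta')$ therefore satisfies (5) with
$$S=T'(\eta'),\qquad u=W'\xi,\qquad v=W'z'+b'.$$
By Lemma 3, $\partial\varphi_\eta/\partial z'=0$ at that point.

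These points include almost all of $G$, so they have density one at $s'_0$. Hence $\partial\varphi_\eta/\partial z'$ vanishes to infinite order at $s'_0$. This has two consequences:

- $\varphi_\eta(\cdot,\eta'_0)-\eta_0$ vanishes to infinite order at $z'_0$.
- $d\varphi(s'_0)$ is block triangular, so $\partial\varphi_z/\partial z'$ is invertible there.

Freeze the nuisance features to obtain two heads of type (C):
$$Q_0(z)=T(\eta_0)\,\sigma(Wz+b),\qquad Q'_0(z')=T'(\eta'_0)\,\sigma(W'z'+b').$$
The maps $Q'_0$ and $Q_0\circ\varphi_z(\cdot,\eta'_0)$ have the same Taylor series at $z'_0$.

The map $Q_0$ is an immersion at $z_0$, so it has a local analytic left inverse $\lambda$. Then $\chi=\lambda\circ Q'_0$ is analytic and has the same Taylor series as $\varphi_z(\cdot,\eta'_0)$. Thus $\chi$ is locally invertible, and analyticity gives $Q'_0=Q_0\circ\chi$ near $z'_0$.

Since $\operatorname{rank}T(\eta_0)=L\ge M+2$, Proposition 2 applies with $\psi=\chi^{-1}$. It gives (1) at $(s_0,s'_0)$. By (2), the permutation depends only on $W$ and $W'$, so it is the same for all $s_0$. ∎

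## C Proof that the Threshold Is Sharp

Assume $L_\theta\le D+1$. Let $\mathcal A$ be the affine hull of the columns of $T$ in (C), and the hyperplane $\mathbf 1^\top q=1$ otherwise. By Lemma 1, $Q_\theta$ is a submersion into $\mathcal A$ at almost every $s_0$. Also, $p_\theta(s_0)$ is not uniform for almost every $s_0$. Fix a point with both properties.

Let $S_\epsilon=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top/K$. For small $\epsilon>0$, define a head $\theta_\epsilon$ by the following changes, which tend to zero with $\epsilon$.

- Shift $b$ so that $p_{\theta_\epsilon}(s_0)=S_\epsilon^{-1}p_\theta(s_0)$.
- In (C) and (N), replace $T$ by $TS_\epsilon$.
- In (S), shift the $c_k$ so that $T_{\theta_\epsilon}(s_0)=T_\theta(s_0)S_\epsilon$.

Then $Q_{\theta_\epsilon}$ maps into $\mathcal A$, agrees with $Q_\theta$ at $s_0$, and is still a submersion there. It has a continuous local right inverse $\gamma$ with $\gamma(Q_\theta(s_0))=s_0$. The features $s'=\gamma(Q_\theta(s))$ reproduce the noisy posterior for all $s$ near $s_0$.

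At $s_0$, the new clean posterior is farther from uniform than the old one, by the factor $1/(1-\epsilon)$ in Euclidean norm. By continuity it is strictly farther throughout a small ball. Permutations preserve this distance, so (1) fails everywhere on that ball. ∎

## D Proofs for Section 5

**Proof of Theorem 2.** The real field with exponentiation is o-minimal (Wilkie, 1996). We use the standard dimension theory of its definable sets (van den Dries, 1998, Chapter 4):

- The dimension of a fibre depends definably on its parameters.
- A $P$-parameter family of sets of dimension at most $k$ has a union of dimension at most $P+k$.
- A set of full dimension contains a ball, and any other set is null.

The sets $\mathcal C_{\theta'}=\{z:Q_\theta(z)\in Q_{\theta'}(\mathbb R^M)\}$ form a definable family. The union of $(\mathcal C_{\theta'})^m$ over all $\theta'$ with $\dim\mathcal C_{\theta'}<M$ has dimension at most
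$$P+m(M-1)<mM.$$
Discard these tuples. Also discard tuples with a coordinate in the null set of Proposition 1 for the pair $(\theta,\theta)$. For that pair $\Pi=I$, by (2).

Suppose $\theta'$ fits a remaining tuple. Then $\mathcal C_{\theta'}$ contains a ball. Lemma 2 and Proposition 2 give (2), and give (1) on some ball. Relabel the classes so that $\Pi=I$. In (C), this already gives $T'=T$.

The log-odds attained by $\theta'$ form an affine space of dimension at most $M$. It contains an open piece of the $M$-dimensional affine space attained by $\theta$, so the two spaces coincide.

Each pair $(p_{\theta'}(z'_i),T_{\theta'}(z'_i))$ therefore equals $(p_\theta(z''_i),T_\theta(z''_i))$ for some $z''_i$. Then $Q_\theta(z''_i)=Q_\theta(z_i)$, and Proposition 1 for $(\theta,\theta)$ finishes the proof. ∎

**Proof of Theorem 3.** Take $m=P+1$, and consider the analytic map
$$\Psi(\theta,z_1,\dots,z_m)=(Q_\theta(z_i))_{i\le m}.$$
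Almost every head is regular, with $T$ positive and of rank $L$. By Fubini's theorem, for almost every head, almost every tuple $\mathbf z$ has two properties: Theorem 2 applies, and $d\Psi$ has its maximal rank at $(\theta,\mathbf z)$.

Let $(\theta',\mathbf z')$ lie in the same fibre of $\Psi$. By Theorem 2, after relabelling,
$$T'=T,\qquad W'=WB+\mathbf 1u^\top,\qquad b'=b+Wv+\alpha\mathbf 1,\qquad z'_i=B^{-1}(z_i-v)$$
for some invertible $B$, vectors $u,v$ and scalar $\alpha$. Such transformations and relabellings are diffeomorphisms that preserve $\Psi$. So $d\Psi$ has maximal, and hence locally constant, rank along the whole fibre.

Put $\Delta(\theta')=\min_\Pi\|T'-T\Pi^\top\|$. This function is bounded and Lipschitz, and it vanishes on the fibre. By the constant rank theorem, near each point of the fibre, the distance to the fibre is at most a constant times the change in $\Psi$.

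The bounded competitors form a compact set. Finitely many such neighbourhoods cover its intersection with the fibre. Outside them, the change in $\Psi$ is bounded away from zero. Hence some $c(\mathbf z)>0$ satisfies
$$c(\mathbf z)\,\Delta(\theta')\le\sum_{i=1}^m\|Q_{\theta'}(z'_i)-Q_\theta(z_i)\|$$
for all bounded competitors.

For every tuple, take $c(\mathbf z)$ to be the largest valid constant in $[0,1]$. It is an infimum of continuous functions of $\mathbf z$, so it is measurable. Substitute $z_i=z(x_i)$ and $z'_i=z'(x_i)$ for independent inputs $x_i$, and take expectations:
$$\mathbb E[c(\mathbf z)]\,\Delta(\theta')\le m\,\mathbb E\|q'(x)-q(x)\|.$$
The density condition gives $\mathbb E[c(\mathbf z)]>0$. ∎

**Proof of Proposition 3.** We have $\mathcal T(z)=T\operatorname{diag}(p)\operatorname{col}[\mathbf 1,W]$. Writing $X=TAT^{-1}$, the condition at $z$ becomes
$$\operatorname{diag}(p)^{-1}Ap\in\operatorname{col}[\mathbf 1,W].\tag{6}$$
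The stated matrices satisfy (6) for every $z$.

Conversely, suppose (6) holds on a set of positive measure. By analyticity it holds everywhere. All maximal minors of $[\mathbf 1,W]$ are nonzero and $K\ge M+2$, so some vector $c\perp\operatorname{col}[\mathbf 1,W]$ has no zero entry. Writing $w_k$ for the rows of $W$, we get
$$\sum_{k,l}c_kA_{kl}\,e^{(w_l-w_k)\cdot z+b_l-b_k}=0.$$
For $k\ne l$, the frequencies $w_l-w_k$ are distinct and nonzero. Hence $A$ is diagonal, and (6) puts its diagonal in $\operatorname{col}[\mathbf 1,W]$.

Every other fixed matrix therefore violates (6) almost everywhere. While the solution space is too large, each new point almost surely lowers its dimension. So $K^2$ points suffice. ∎
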